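# TUNING THE BARRIER PARAMETER OF TWO LONG STEP INTERIOR POINT ALGORITHMS IS NP-HARD

Claude

*Autonomous unpublished manuscript*

The classical long step algorithm for linear optimization depends on a constant $\sigma$, and Salahi's adaptive version depends on a constant $\tau$. Every value gives $O(n\log\frac1\epsilon)$ iterations, and a good value is sought by experiment. We prove that finding one is intractable in the worst case. Fix either algorithm (feasible iterates, maximal step size of at most one), any nondegenerate compact interval of values for its constant, and $\delta\in(0,\frac12)$. For problems with $n$ variables and a starting point on the central path, it is NP-hard to distinguish two cases. In the first, some value in the interval reduces the duality gap by any factor $\epsilon\le\frac12$ within $n^{\delta}\log\frac1\epsilon$ iterations. In the second, every value needs $n^{1-\delta}$ iterations to halve the gap. The exponent one is best possible. Without any complexity assumption, the iteration count can alternate between these two extremes $2^{n^{\Omega(1)}}$ times as the constant crosses the interval. The problems constructed have many repeated constraints.

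*Keywords:* linear optimization, interior point methods, long step algorithms, barrier parameter, hardness of approximation

*Classification:* 90C05, 90C51, 68Q17

## 1. INTRODUCTION

We study the linear optimization problem

$$\text{(P)}\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$

where $A\in R^{m\times n}$ has full row rank, together with its dual

$$\text{(D)}\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Let $\mathcal F^0$ be the set of feasible triples with $x,s>0$. Products and quotients of vectors are componentwise, and $e$ is the all one vector. We write $\mu_g$ and $\mu_h$ for the arithmetic and geometric means of $xs$. The central path consists of the points of $\mathcal F^0$ with $xs=\mu_ge$. A primal-dual method selects a barrier parameter $\mu=\sigma\mu_g$ and moves along the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs. \tag{1}$$

Long step methods [14, 16] keep their iterates in the large neighborhood

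$$\mathcal N_\infty^-(\gamma)=\{(x,y,s)\in\mathcal F^0:\ xs\ge\gamma\mu_ge\},\qquad 0<\gamma<1.$$

**Long Step Algorithm.**

> Input: an accuracy $\epsilon\in(0,\frac12]$ and a point $(x^0,y^0,s^0)\in\mathcal N_\infty^-(\gamma)$.
> **while** $x^Ts>\epsilon\,(x^0)^Ts^0$
> &emsp;Choose $\sigma\in(0,1)$ and solve (1) with $\mu=\sigma\mu_g$;
> &emsp;Move by $\alpha(\Delta x,\Delta y,\Delta s)$, with the largest $\alpha\in(0,1]$ that keeps the point in $\mathcal N_\infty^-(\gamma)$.
> **end**

In the *classical rule*, $\gamma$ is fixed and $\sigma$ is a constant. The *adaptive rule* of Salahi [14] takes a constant $\tau>1$, puts $\gamma=1/\tau$, and lets $\sigma$ be the root in $(0,1)$ of

$$\frac1\sigma+\log\sigma=\tau-\log\frac{\mu_g}{\mu_h}. \tag{2}$$

The left side is decreasing on $(0,1)$ and $1\le\mu_g/\mu_h\le\tau$, so $\frac1{2\tau}\le\sigma\le\frac1\tau$. Both rules need $O(n\log\frac1\epsilon)$ iterations, whatever the constant. Salahi selected $\tau=5$ by experiment and observed that other values change the count only slightly. This raises two questions. How much can the constant matter, and can a good value be computed from the problem?

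Earlier work mostly concerns worst case bounds for a given method. Todd and Ye [15] proved that several long step algorithms can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Further lower bounds come from central paths with many turns [1, 10]. Guarantees relative to the best piecewise linear trajectory on each instance are known for other search directions [2, 8]. Chaotic dynamics has been studied for affine scaling methods [5, 7]. For the simplex method, shortest pivot sequences are NP-hard to find or approximate [4, 6, 9]. We know of no published hardness result for the choice of the barrier parameter.

Our goal is to answer both questions in the worst case. For either rule and any fixed nondegenerate compact interval of values, we prove the following, with starting points on the central path.

- It is NP-hard to tell whether some value needs only $n^\delta\log\frac1\epsilon$ iterations, or all values need $n^{1-\delta}$ iterations to halve the gap (Theorem 5.2). The second case holds even for arbitrary step sizes and barrier parameters, provided that the iterates stay in a fixed large neighborhood and $\sigma$ stays below a fixed number less than one.
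- Unless P = NP, no polynomial time algorithm finds a value whose iteration count, for fixed $\epsilon\le\frac14$, is within a factor $n^{1-\delta}$ of the best (Corollary 5.3). An arbitrary value is within a factor $O(n)$.
- Fast and slow values can alternate $2^{n^{\Omega(1)}}$ times (Corollary 5.4).

Three ingredients are borrowed. Repeating constraints to shape the central path is the device of Deza, Nematollahi and Terlaky [10]. Iterated folding by linear inequalities goes back to Klee and Minty [12] and to Ben-Tal and Nemirovski [3]. The nested interval argument is standard in one-dimensional dynamics [13]. The new ingredient is an amplifier built from the step size rule. It lets a single real constant select any of exponentially many truth assignments.

We close this section with some elementary facts about one step. At a point of $\mathcal N_\infty^-(\gamma)$, with $0\le\sigma<1$, put

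$$p=xs,\qquad u=\frac{\Delta s}{s},\qquad v=\frac{\Delta x}{x},\qquad r=\frac{\mu e}{p}-e,\qquad \chi=p-\gamma\mu_ge .$$

Then $u+v=r$ and $|r_i|\le1/\gamma$. Since $\Delta x^T\Delta s=0$, a step of size $\alpha$ gives $\mu_g(\alpha)=(1-\alpha+\alpha\sigma)\mu_g$ and

$$p(\alpha)=p(e+\alpha u)(e+\alpha v)=(1-\alpha)p+\alpha\mu e+\alpha^2puv, \tag{3}$$

$$\chi(\alpha)=(1-\alpha)\chi+\alpha\sigma(1-\gamma)\mu_ge+\alpha^2puv. \tag{4}$$

**Lemma 1.1.**

(a) If a step size $\alpha\in(0,1]$ leads to a point of $\mathcal N_\infty^-(\gamma)$, so does every smaller positive one. Moreover, $1+\alpha u_i$ and $1+\alpha v_i$ lie in $(0,2+1/\gamma)$, and $p_i(\alpha)\le\max\{p_i,\mu_g/\gamma\}$.

(b) For $\sigma>0$, the largest such $\alpha$ depends continuously on the point, $\sigma$ and $\gamma$. If it is less than one, some index is *blocking*, that is, $\chi_i(\alpha)=0$. A blocking index satisfies $\alpha(1+u_i^2)=\Omega(1)$, uniformly for $\sigma$ and $\gamma$ in compact subsets of $(0,1)$.

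(c) The vector $u$ minimizes $\sum_ip_i(\hat u_i-r_i)^2$ over all *trial directions* $\hat u=-A^T\Delta\hat y/s$. In particular, $\sum_ip_iv_i^2\le(1+1/\gamma)n\mu_g$.

P r o o f. (a) By (4), the function

$$\frac{\chi_i(\alpha)}{\alpha^2}=\frac{1-\alpha}{\alpha^2}\chi_i+\frac{\sigma(1-\gamma)\mu_g}{\alpha}+p_iu_iv_i \tag{5}$$

is nonincreasing on $(0,1]$. The two factors are positive and their sum is $2+\alpha r_i$. Hence

$$\sqrt{p_i(\alpha)}\le\sqrt{p_i}\Big(1+\frac{\alpha r_i}2\Big)=\Big(1-\frac\alpha2\Big)\sqrt{p_i}+\frac\alpha2\frac{\mu}{\sqrt{p_i}},$$

and $\mu/\sqrt{p_i}\le\sqrt{\mu_g/\gamma}$.

(b) The function (5) tends to infinity as $\alpha\to0$, and its derivative is at most $-\sigma(1-\gamma)\mu_g$. This gives continuity. Let $i$ be blocking. If $p_i\le2\mu_g$, then (4) gives $\alpha|u_iv_i|\ge\sigma(1-\gamma)/2$. Otherwise $(1+\alpha u_i)(1+\alpha v_i)\le\frac12$, so $\alpha\max\{|u_i|,|v_i|\}\ge\frac14$. In both cases use $|v_i|\le|u_i|+1/\gamma$.

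(c) The equation $A\Delta x=0$ says that $\sum_ip_i(r_i-u_i)\hat u_i=0$ for every trial direction. This is the optimality condition. For the last claim take $\hat u=0$ and use $p_ir_i^2\le\mu_g/\gamma+p_i$. □

Parts (b) and (c) give $\alpha=\Omega(1/n)$, and with it the $O(n\log\frac1\epsilon)$ bound quoted above.

## 2. THE TEST PROBLEMS

Fix one of the two rules and write $\theta$ for its constant, $\sigma$ or $\tau$. Let $\theta$ range over a nondegenerate compact interval $J$, contained in $(0,1)$ or in $(1,\infty)$ respectively. Choose rational numbers $\gamma_\pm,\sigma_\pm\in(0,1)$ such that $\gamma_-\le\gamma\le\gamma_+$ and $\sigma_-\le\sigma\le\sigma_+$ for all $\theta\in J$. One may take $\gamma_-$ as small, and $\sigma_+$ as close to one, as desired. All implied constants depend only on these data. Put $P=1/\gamma_-$.

A *$\theta$-run* is a run of the Long Step Algorithm with constant $\theta$, continued indefinitely. An *admissible run* is any sequence of steps along (1), with $\sigma\in[0,\sigma_+]$ and $\alpha\in(0,1]$, whose iterates lie in $\mathcal N_\infty^-(\gamma_-)$. Every $\theta$-run is admissible. The *path* of a run is the polygonal line through its iterates.

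Let $\sigma^0=\sigma^0(\theta)$ be the value that the rule gives on the central path, and put

$$g(\theta)=\frac{\sigma^0(1-\gamma)}{1-\sigma^0}.$$

This function is not constant on $J$. For the classical rule it is strictly increasing. For the adaptive rule it is positive and real analytic on $(1,\infty)$, and it tends to zero at infinity. We can therefore fix $\theta',\theta''\in J$ and rational numbers $\kappa,g_*$ with

$$|\kappa(g(\theta')-g_*)|\le1,\qquad |\kappa(g(\theta'')-g_*)|\ge6. \tag{6}$$

Let $\psi$ be a formula in conjunctive normal form in the variables $X_3,\dots,X_M$. It has at most $M$ clauses, each with at most three literals. Let $L\ge1$ be an integer. We always assume that $M$ is sufficiently large. The symbol $o(1)$ refers to $M\to\infty$, uniformly in $\psi$, $L$ and $\theta$. Put

$$H=M^{-2},\quad h=M^{-4},\quad \rho=M^{-10},\quad \omega=M^{-20},\quad \eta=M^{-40},\quad S=M^{80},\quad R=M^{320},$$

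$$N_2=8\cdot4^L,\qquad N_1=RN_2,\qquad N_0=RN_1,\qquad t_j=jH,\qquad t^*=(M+1)H .$$

We describe (D) by listing its inequalities, which we call *rows*. The vector $y$ consists of the variables introduced below. A row has a slack $s$, a multiplier $x$ and a product $p=xs$.

**Clock.** There is a variable $t$ and the row $1-t\ge0$, repeated $N_0$ times.

**Cells.** For each $\beta\in\{h,2h,\dots,(M+2)H\}$ there is a variable $w(\beta)$ and two rows

$$w(\beta)\ge0,\qquad w(\beta)+t-\beta\ge0,$$

each repeated $N_1$ times. For $1\le j\le M$ we write $w_j=w(t_j)$. From now on, $p_j$ and $\chi_j$ refer to the row $w_j\ge0$. The *readings* are the affine functions

$$a_2=\kappa\Big(\frac{w_1-w_2}{\omega H}-g_*\Big),\qquad a_j=\frac{12w_j/\omega-6-6\gamma_+}{1-\gamma_+}\quad(3\le j\le M).$$

**Gates.** A gate has its own variable $z$ and a list of at most six affine *forms* $f$. It has the rows $z-f\ge0$, each repeated $N_2$ times. There are two kinds.

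- For $3\le j\le M$ and each multiple $\beta$ of $\eta$ with $|\beta-t_j|\le H/4$, there is a *brake of stage $j$*, with forms
$$\pm\frac{t-\beta}{\eta},\qquad \frac{\pm a_{j-1}-3}{\eta},\qquad S\Big(\pm(t-t_j)-\frac H2\Big).$$
- For each clause there is a *clause gate*, with forms $\pm S(t-t^*)-1$ and one form $3\ell-1$ for each of its literals. The *literal value* $\ell$ is $a_j$ for $X_j$ and $-a_j$ for its negation.

The two forms of a gate that contain $S$ are called *steep*. There are at most $M^{40}$ gates. Each form involves $t$ or at most two cell variables, with coefficients $O(S)$. If $t$ and all cell variables are $O(MH)$, then the forms that are not steep are $O(M^{61})=o(SH)$.

**Cascades.** For each clause, let $z_0$ be the variable of its gate. Add variables $z_1,\dots,z_L$ and the following rows, without repetition:

$$s_i^+=z_i-z_{i-1}+2^{-i}\ge0,\qquad s_i^-=z_i+z_{i-1}-2^{-i}\ge0\qquad(1\le i\le L).$$

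If $z_0\ge2$, induction gives $z_{i-1}-2^{-i}\ge z_0-1$. Thus

$$z_0\ge2\quad\Longrightarrow\quad s_i^-\ge s_i^++z_0\quad\text{for all }i. \tag{7}$$

**Starting point and objective.** Put $E=P2^{L+4}$, $F_i=E(2^{L-i+1}-1)$ and $\zeta=2^{-L-2}$. Start at

$$t=0,\qquad w(\beta)=\beta+\omega,\qquad z=\max f+\frac1{10P},\qquad s_i^+=\frac1{F_i}.$$

At this point each gate has a steep form that is larger than $2$ and exceeds its other forms by more than one. All slacks are positive. Define $x^0=e/s^0$ and $b=Ax^0$. The starting point then lies on the central path, with $\mu_g=1$.

The rows contain a nonsingular triangular system, so $A$ has full row rank. The data are rational and can be computed in time polynomial in $M$ and $2^L$. The number of rows, counted with repetitions, is

$$n=N_0\big(1+O(M^3/R)\big)=\Theta(M^{640}4^L). \tag{8}$$

The solution of (1) is unique, so copies of a row always have equal multipliers.

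The construction is meant to work as follows. The variable $t$ measures progress. When $t$ approaches $t_j$, maximal steps drive $p_j$ down to the boundary of the neighborhood, unless the brakes of stage $j$ keep the steps tiny. These brakes act when $|a_{j-1}|$ is small. So $a_j$ is a folded and stretched copy of $a_{j-1}$. At $t=t^*$ the signs of the readings are tested against $\psi$, and a false clause sends the run through its cascade.

Each variable contributes one equation to $Ax=b$, which we call its *balance equation*. It says that the sum of the multipliers, weighted by multiplicity and by the coefficient of this variable in the slack, keeps its initial value. The next lemma collects the consequences.

**Lemma 2.1.** At every point of the path of an admissible run, all products are at most $P$, and the following hold.

(a) In each cascade, $x_i^++x_i^-\ge E/2$ and $\min\{s_i^+,s_i^-\}\le\zeta$.

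(b) In each gate, the multipliers are $O(1)$ and $\max f\le z\le\max f+1$.

(c) In each cell, the two multipliers sum to $1/\omega+O(1/h)$, and the smaller slack is $O(\omega)$. So the two slacks are $(\beta-t)_++O(\omega)$ and $(t-\beta)_++O(\omega)$.

(d) The clock multiplier is $1+O(\omega)$, and $\mu_g=1-t+O(\omega)$.

P r o o f. Since $\mu_g\le1$, Lemma 1.1(a) gives $p\le Pe$. Consequently, if the multipliers of $k$ rows sum to $Y$, the smallest of their slacks is at most $kP/Y$.

(a) Put $Y_i=x_i^++x_i^-$, and let all multipliers with index $L+1$ be zero. Note that $F_{L+1}=0$. The balance equation of $z_i$ is

$$x_i^++x_i^--x_{i+1}^++x_{i+1}^-=\text{const}. \tag{9}$$

Initially $x_i^+=F_i$, and $x_i^-\le\frac12$ by (7). So the constant lies in $[F_i-F_{i+1},F_i-F_{i+1}+1]$, and $Y_i$ differs from it by at most $Y_{i+1}$. Backward induction gives $Y_i\le F_i+L-i+1$. It follows that

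$$Y_i\ge F_i-2F_{i+1}-L=E-L\ge E/2 .$$

The smaller slack is at most $4P/E=\zeta$.

(b) The multipliers of a gate initially sum to a number in $[10P,10P+5]$. For a brake this sum is constant. For a clause gate it changes by at most $4P$, because $Y_1\le E2^L=2PN_2$. So the sum is $O(1)$ and at least $6P$, and the smallest slack is at most one.

(c) The initial sum is $1/\omega+1/(\beta+\omega)$. By (b), the gates change it by $O(M^{40}S/R)=O(1)$.

(d) By (b) and (c), the clock multiplier changes by $O(M^3/(\omega R)+M^{40}S/R^2)=O(\omega)$. By (8), $\mu_g$ differs from the clock product by $O(M^3/R)$. □

## 3. SLOW AND FAST RUNS

By Lemma 2.1(d), a run must pass $t=t^*$ before it halves the gap. The following lemma shows that this is expensive if a clause is false at that moment.

**Lemma 3.1.** Consider an admissible run that halves the gap. Suppose that, at the first point of its path with $t=t^*$, all literal values of some clause are nonpositive. Then halving the gap takes $\Omega(4^L)$ iterations.

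P r o o f. Cut the run at that point by shortening its last step, as Lemma 1.1(a) allows. Let $K$ be the number of steps. Throughout them $\mu_g\ge1-o(1)$. Hence all products are $\Theta(1)$, and the step sizes sum to $O(1)$ because $\sigma\le\sigma_+<1$.

Consider the cascade of the clause. Initially $z_0\ge2$. At the end the largest form of the gate is $-1$, so $z_0\le0$. Thus $z_0$ crosses the interval $I_0$, where $I_i=[\zeta,2^{-i}-\zeta]$.

By Lemma 2.1(a),

$$|z_{i-1}-2^{-i}|\le z_i\le|z_{i-1}-2^{-i}|+\zeta .$$

During a crossing of $I_{i-1}$ by $z_{i-1}$, the variable $z_i$ is at least $2^{-i}-\zeta$ at both ends. It is at most $\zeta$ when $z_{i-1}=2^{-i}$. So it crosses $I_i$ twice. By induction, $z_{L-1}$ crosses $I_{L-1}$ at least $2^{L-1}$ times.

At the lower end of such a crossing, $s_L^-$ is the smaller slack of its pair, so $s_L^-\le\zeta$. At the upper end, $s_L^-\ge2(2^{-L}-\zeta)=6\zeta$. Slacks are monotone on each segment of the path. Writing $u_k$ for the value of $u$ on the row $s_L^-$ in step $k$, we obtain

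$$\sum_{k}|\log(1+\alpha_ku_k)|\ge2^{L-1}\log6. \tag{10}$$

By Lemma 1.1(a) and (3), the factors $1+\alpha_ku_k$ and $1+\alpha_kv_k$ are $\Theta(1)$. Therefore the product $p$ of this row satisfies

$$\log\frac{p^{k+1}}{p^k}=\log(1+\alpha_ku_k)+\log(1+\alpha_kv_k)\le\alpha_kr_k-\Omega(\alpha_k^2u_k^2).$$

Summing over $k$ gives $\sum_k\alpha_k^2u_k^2=O(1)$. By the Cauchy–Schwarz inequality, the left side of (10) is $O(\sqrt K)$. □

In contrast, a cascade does not obstruct the steps while $z_0\ge2$.

**Lemma 3.2.** Suppose that $z_0\ge2$ for some clause at an iterate of an admissible run. Let $U$ be the larger value of $|u|$ on the two steep rows of its gate. Then $u=O(1+U)$ on all rows of its cascade.

P r o o f. The slacks of the steep rows sum to $2(z_0+1)$, so $|\Delta z_0|\le(z_0+1)U$. By (7) and Lemma 2.1(a), we have $s_i^+\le\zeta$, $x_i^-\le P/2$ and $x_i^+\ge E/4$. Put $U^\pm=\max_i|u_i^\pm|$.

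Equation (9) gives $|\Delta x_i^+|\le2\sum_k|\Delta x_k^-|\le LP\max_k|v_k^-|$. Since $4LP/E=L\zeta\le\frac18$, it follows that $U^+\le U^-/8+O(1)$.

Next, $\Delta z_i=\Delta z_{i-1}+\Delta s_i^+$ gives $|\Delta s_i^-|\le2|\Delta z_0|+2L\zeta U^+$. Dividing by $s_i^-\ge z_0\ge2$ yields $U^-\le3U+U^+/8$. The two inequalities prove the claim. □

**Corollary 3.3.** If $z_0\ge2$ for all clauses at all iterates of a $\theta$-run, then this run reduces the gap by any factor $\epsilon\le\frac12$ in $O(M^{640}\log\frac1\epsilon)$ iterations.

P r o o f. Every row outside the cascades is repeated at least $N_2$ times. By Lemma 1.1(c), it has $u=O(\sqrt{n/N_2})=O(R)$. Lemma 3.2 extends this bound to the cascades. Lemma 1.1(b) gives $\alpha=\Omega(R^{-2})$, and each step multiplies the gap by at most $1-\alpha(1-\sigma_+)$. □

## 4. DEPENDENCE ON THE CONSTANT

In this section we consider only $\theta$-runs. Their gap tends to zero, so they reach $t=t^*+H/2$. Call the points of the path up to the first such moment *early*. By Lemma 2.1, at early points $\mu_g=1-o(1)$, all products are $\Theta(1)$, and $t$ and all cell variables are $O(MH)$. All later points satisfy $t\ge t^*+H/2-O(\omega)$, since $\mu_g$ decreases along the path.

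We first estimate the search direction.

**Lemma 4.1.** At an early iterate the following hold.

(a) We have $\sigma=\sigma^0+o(1)$, $\Delta t=1-\sigma^0+o(1)$ and $\alpha=O(h)$. The step changes each slack by a factor $\Theta(1)$.

(b) In the cell at $\beta$, put $D=|t-\beta|+\omega$. Both rows have $u=O(1/D)$, and the row with the smaller slack has $u=O(1+\omega/D^2)$. In particular, $\Delta w(\beta)=O(1)$.

P r o o f. The new products are at least $\gamma\sigma\mu_g=\Omega(1)$. So Lemma 1.1(a) and (3) give the claim on the factors. By (8), $\mu_g/\mu_h=1+o(1)$, and hence $\sigma=\sigma^0+o(1)$.

We begin with crude bounds. Lemma 1.1(c) gives $u=O(1)$ on the clock, so $\Delta t=O(1)$. By Lemma 2.1, cell slacks are $\Omega(\omega)$ and gate slacks are $\Omega(1)$. Take the trial direction that keeps $\Delta t$ and sets all other components of $\Delta y$ to zero. The clock terms in Lemma 1.1(c) cancel, and

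$$N_1\sum_{\text{cell rows}}pv^2=O\big(N_1M^3\omega^{-2}+N_2M^{40}S^2+ML\big)=O(N_1S^2).$$

Thus $u,v=O(S)$ on the cells, and $\Delta f=O(S^2)$ for all forms.

Now take the trial direction that differs from $\Delta y$ only by vanishing on one gate variable and on its cascade, if it has one. On the rows of this gate we get $N_2\sum pv^2=O(N_2S^4+L)$. Thus $u,v=O(S^2)$ on all gates.

The balance equation of $t$ now shows that the clock has

$$\Delta x=O\big(M^3S/(\omega R)+M^{40}S^3/R^2\big)=O(\omega).$$

So on the clock $u=r+O(\omega)=\sigma-1+o(1)$, which gives the formula for $\Delta t$.

To bound $\alpha$, take the first cell position $\beta\ge t$. The slack $w(\beta)+t-\beta$ is $O(\omega)$, and it remains so after the step. So the new value of $t$ is at most $\beta+O(\omega)$, and $\alpha=O(h)$.

For (b), mark the row with the smaller slack by one prime and the other row by two. Then $s'=\Theta(\omega)$, $x'=\Theta(1/\omega)$, $s''=\Theta(D)$ and $x''=O(1/D)$. The balance equation of the cell gives $\Delta x'+\Delta x''=O(M^{40}S^3/R)=O(1)$. Using $v=r-u$, we have

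$$x'u'+x''u''=O(1/\omega),\qquad s''u''=s'u'\pm\Delta t .$$

Eliminating $u''$ gives $(x'+x''s'/s'')u'=O(1/\omega+1/D^2)$. Hence $u'=O(1+\omega/D^2)$, and then $u''=O(1/D)$. □

By part (a), $t$ increases along the early path. Consecutive early steps that advance $t$ by $T$ have step sizes summing to $\Theta(T)$. In particular, all early step sizes sum to $O(MH)=o(1)$.

The next lemma shows that a cell without active brakes is driven to the boundary of the neighborhood.

**Lemma 4.2.** Let $j\in\{1,2\}$, or let $3\le j\le M$ and suppose that $|a_{j-1}|\ge4$ at all iterates with $|t-t_j|\le H/8$. Then some iterate satisfies $t_j-\rho\le t<t_j$ and $\chi_j=0$.

P r o o f. Consider the first iterate with $w_j\le\rho$. It is early, since $w_j=O(\omega)$ once $t\ge t_j$. By Lemma 4.1(a), $w_j=\Omega(\rho)$ at this iterate and at the next one. So at this iterate $\Omega(\rho)\le t_j-t\le\rho$, and the next iterate still has $t<t_j$. Consequently $\alpha=O(\rho)$.

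By Lemma 1.1(b) there is a blocking row, and it has $|u|=\Omega(\rho^{-1/2})=\Omega(M^5)$. It suffices to show that every row other than $w_j\ge0$ has $u=O(M^4)$.

The clock has $u=O(1)$. By Lemma 4.1(b), the other row of this cell has $u=O(1+\omega/\rho^2)=O(1)$, and all other cells have $u=O(1/h)=O(M^4)$.

For a gate, let $f^*$ be its largest form. We claim that every other form $f$ of this gate satisfies

$$|\Delta f^*-\Delta f|=O\big((f^*-f)/H\big). \tag{11}$$

All forms have $\Delta f=O(S)$, by Lemma 4.1. If the gate is not a brake of stage $j$, then $f^*$ is steep and $f^*=\Omega(SH)$. The other steep form is negative, and the remaining forms are $o(SH)$. This gives (11).

For a brake of stage $j$, we have $f^*=(|a_{j-1}|-3)/\eta\ge1/\eta$. Its steep forms are at most $-SH/4$, so they satisfy (11). Its other forms are at most $1/(2\eta)$. The cells that occur in $a_{j-1}$ lie at least $H/2$ behind $t$, so their variables have $\Delta w=O(\omega)$ by Lemma 4.1(b). Hence $\Delta a_{j-1}=O(1/H)$, and the forms that are not steep have $\Delta f=O(1/(\eta H))$. This proves (11).

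Now modify $\Delta y$ by assigning the value $\Delta f^*$ to the gate variable and to all variables of its cascade. By (11), this trial direction is $O(1/H)$ on the rows of the gate. It vanishes on the rows $s_i^+$. By (7), it is $O(S/z_0)=O(1/H)$ on the rows $s_i^-$. Lemma 1.1(c) gives $N_2\sum pv^2=O((N_2+L)/H^2)$ on the rows of the gate. So $u=O(1/H)$ there, and also on the cascade by Lemma 3.2. □

For $2\le j\le M$, let $\xi_j(\theta)$ be the value of $a_j$ at the early point with $t=t_j+H/2$. Each iterate is continuous in $\theta$ by Lemma 1.1(b), and $t$ is strictly increasing on the early path. Therefore $\xi_j$ is continuous on $J$.

**Lemma 4.3.** For $2\le j\le M$, we have $a_j=\xi_j+o(1)$ at all early points with $t\ge t_j+H/2$. Moreover, $\xi_2=\kappa(g(\theta)-g_*)+o(1)$.

P r o o f. Let $1\le j\le M$. At early points with $t\ge t_j+H/2$, the second multiplier of the cell at $t_j$ is $O(1/H)$. So Lemma 2.1(c) gives

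$$w_j/\omega=p_j+O(\omega/h). \tag{12}$$

In every early step that starts at $t\ge t_j+\rho$, the row $w_j\ge0$ has $u,v=O(1)$ by Lemma 4.1(b). By (3), such steps change $p_j$ by $o(1)$ in total. This proves the first claim for $j\ge3$.

Now let $j\in\{1,2\}$. The first iterate with $t\ge t_j+\rho$ has $t=t_j+O(\rho)$, because the slack $w_j+t-t_j$ grows only by a bounded factor. Since $uv\le r^2/4$, equation (4) shows that any step increases $\chi_j$ by at most $O(\alpha)$. By Lemma 4.2, $\chi_j=O(\rho)$ at this iterate.

Between these two iterates, for $j=1$ and $j=2$, the step sizes sum to $(1+o(1))H/(1-\sigma^0)$, and $\chi_1=O(H)$. By (4), each of these steps increases $\chi_1$ by $\alpha(\sigma^0(1-\gamma)+o(1))$. So at the second iterate

$$p_1-p_2=\chi_1-\chi_2=(g(\theta)+o(1))H .$$

Every later early step, whole or shortened, multiplies $p_1-p_2$ by $1-\alpha$ and adds $O(\alpha^2)$. The sum of these $\alpha$ is $o(1)$, and the sum of their squares is $O(hMH)=o(H)$. So the displayed estimate persists. With (12), it proves both claims for $a_2$. □

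We can now show that each reading folds and stretches the preceding one.

**Lemma 4.4.** Let $3\le j\le M$. If $|\xi_{j-1}|\ge5$, then $\xi_j\le-5$. If $|\xi_{j-1}|\le2$, then $\xi_j\ge5$.

P r o o f. In the first case, Lemma 4.3 verifies the hypothesis of Lemma 4.2. So $p_j=\gamma\mu_g\le\gamma_+$ at an iterate before $t_j$. A step increases $p_j$ by at most $O(\alpha)$. Hence $p_j\le\gamma_++o(1)$ at $t=t_j+H/2$, and (12) gives $\xi_j\le-6+o(1)$.

In the second case, consider an iterate with $|t-t_j|\le H/8$. By Lemma 4.3, $|a_{j-1}|\le3$. Take a brake of stage $j$ with $t\le\beta\le t+\eta$. Its largest form is $(\beta-t)/\eta$. The slack of the corresponding row is at most one, and so it is $O(1)$ after the step. At every feasible point this slack is at least $2(t-\beta)/\eta$, by the row of the opposite form. Hence the step ends at $t\le\beta+O(\eta)$, and $\alpha=O(\eta)$.

We now sum $\alpha^2u^2$ on the row $w_j\ge0$ over all early steps, using Lemma 4.1. The steps that start within $H/8$ of $t_j$ contribute $O(H\eta/\omega^2)=O(H)$. The others contribute $O(MH\cdot h/H^2)=O(1/M)$. Since $p_j=1$ initially, (3) gives $p_j=1+o(1)$ at $t=t_j+H/2$. By (12), $\xi_j=6+o(1)$. □

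## 5. COMPLEXITY OF TUNING

Call a run on the test problem *fast* if it reduces the gap by every factor $\epsilon\le\frac12$ in $O(M^{640}\log\frac1\epsilon)$ iterations. Call it *slow* if it needs $\Omega(4^L)=\Omega(n/M^{640})$ iterations to halve the gap. The implied constants are those of Corollary 3.3 and Lemma 3.1.

**Theorem 5.1.** There are $2^{M-2}$ pairwise disjoint nondegenerate subintervals of $J$, one for each assignment of $X_3,\dots,X_M$, with the following property. For $\theta$ in the interval of an assignment, the $\theta$-run is fast if the assignment satisfies $\psi$, and slow otherwise. If $\psi$ is unsatisfiable, every admissible run is slow.

P r o o f. By (6) and Lemmas 4.3 and 4.4, $\xi_3(\theta')\ge5$ and $\xi_3(\theta'')\le-5$.

Suppose that, on some interval, $\xi_j$ takes a value of at least $5$ and a value of at most $-5$. By continuity, this interval contains two disjoint closed subintervals that $\xi_j$ maps onto $[2,5]$ and $[-5,-2]$. Associate them with $X_j$ true and $X_j$ false. Each contains a point with $|\xi_j|=2$ and a point with $|\xi_j|=5$. If $j<M$, Lemma 4.4 shows that $\xi_{j+1}\ge5$ at the first point and $\xi_{j+1}\le-5$ at the second. So the argument can be repeated in both subintervals.

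This gives one interval for each assignment. On it, $\xi_j\ge2$ for the true variables and $\xi_j\le-2$ for the false ones.

Take $\theta$ in such an interval. All points of the path with $|t-t^*|\le H/4$ are early. By Lemma 4.3, at these points true literals have value at least $1$ and false literals have value at most $-1$. If the assignment falsifies a clause, Lemma 3.1 shows that the run is slow.

If the assignment satisfies $\psi$, then $z_0\ge2$ for every clause along the whole path. For $|t-t^*|\le H/4$ this follows from the row of a true literal, and otherwise from a steep row. So Corollary 3.3 applies.

Finally, let $\psi$ be unsatisfiable, and consider any admissible run that halves the gap. At the first point with $t=t^*$, declare $X_j$ true when $a_j>0$. Some clause is false, and all its literal values are nonpositive. Lemma 3.1 applies. □

The main result follows by choosing the depth of the cascades.

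**Theorem 5.2.** Fix either rule, the interval $J$, the numbers $\gamma_-$ and $\sigma_+$ as in Section 2, and $\delta\in(0,\frac12)$. Given a rational problem (P) with $n$ variables and a rational point on its central path, it is NP-hard to distinguish the following cases.

(i) For some $\theta\in J$, the Long Step Algorithm terminates within $n^\delta\log\frac1\epsilon$ iterations for every $\epsilon\le\frac12$.

(ii) Every admissible run, and in particular every $\theta$-run with $\theta\in J$, needs at least $n^{1-\delta}$ iterations to halve the duality gap.

P r o o f. Given an instance $\psi$ of 3-SAT, choose $M$ large enough and linear in its size. Put $L=\lceil B\log_2M\rceil$, where $B$ is a fixed integer with $B>320/\delta$. The test problem can be constructed in polynomial time, and $M^{640}=o(n^\delta)$ by (8). By Theorem 5.1, a satisfiable formula gives (i) and an unsatisfiable formula gives (ii). □

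Let $K_\epsilon(\theta)$ denote the number of iterations of the Long Step Algorithm with constant $\theta$.

**Corollary 5.3.** Fix $\delta\in(0,1)$ and $\epsilon\in(0,\frac14]$. Unless P = NP, no polynomial time algorithm performs either of the following tasks on all rational problems with a starting point on the central path.

(a) Approximate $\min_{\theta\in J}K_\epsilon(\theta)$, or the least iteration count over all admissible runs, within a factor $n^{1-\delta}$.

(b) Find a rational $\theta\in J$ such that $K_\epsilon(\theta)$ is at most $n^{1-\delta}$ times its minimum over $J$.

P r o o f. We may assume that $\delta$ is rational. Apply Theorem 5.2 with $\delta/3$. For large $n$, the counts in its two cases differ by a factor greater than $n^{1-\delta}$. This proves (a).

For (b), consider the value $\theta$ returned, and the iterates with index less than $n^{1-\delta/3}$. In case (i) one of them has $\mu_g\le\frac14$. In case (ii) all of them have $\mu_g>\frac12$. We decide between the cases by simulating the run with rounding, stopping when the computed $\mu_g$ falls below $\frac38$. It remains to check that polynomially many bits suffice.

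While $\mu_g>\frac14$, an exact step changes each $x_i$ and $s_i$ by a factor $\Theta(1)$. So the relevant values lie between $2^{-q}$ and $2^q$, with $q$ polynomial in the input size. Near such points, feasible or not, $\sigma$ and the solution of (1) are Lipschitz functions of $(x,s)$ with constants $2^{\mathrm{poly}}$.

The same holds for $\alpha$, if at rounded points we define it from (5) with negative values of $\chi_i$ replaced by zero. Indeed, $\alpha=\Omega(1/n)$ at exact iterates, and the functions (5) have derivative at most $-\Omega(1)$ in $\alpha$.

All these quantities can be evaluated in time polynomial in the input size and the number of bits required. One iteration amplifies the error by at most $2^{\mathrm{poly}}$, and there are polynomially many iterations. □

The last result needs no complexity assumption.

**Corollary 5.4.** Fix either rule and the interval $J$. The following hold for infinitely many $n$, with starting points on the central path.

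(a) There is a problem on which one $\theta\in J$ gives $K_\epsilon=O(\log\frac1\epsilon)$ for all $\epsilon\le\frac12$, while another gives $K_{1/2}=\Omega(n)$.

(b) For each fixed $\delta\in(0,\frac12)$, there is a problem for which $J$ contains $2^{n^{\Omega(1)}}$ disjoint intervals with the following property. Each contains a value with $K_\epsilon\le n^\delta\log\frac1\epsilon$ for all $\epsilon\le\frac12$, and a value with $K_{1/2}\ge n^{1-\delta}$. The exponent $\Omega(1)$ depends on $\delta$.

P r o o f. Let $\psi$ be the single clause $X_M$. In the proof of Theorem 5.1, the assignments of $X_3,\dots,X_{M-1}$ give $2^{M-3}$ disjoint intervals. Each contains a fast value and a slow value. For (a), fix $M$ and let $L\to\infty$. For (b), choose $L$ as in Theorem 5.2. □

## 6. CONCLUDING REMARKS

For the classical and the adaptive long step algorithm, the choice of a single constant can change the iteration count by the whole factor $n$ that the standard analysis allows. Unless P = NP, no polynomial time tuning method improves the worst case ratio $O(n)$ of an arbitrary choice to $n^{1-\delta}$.

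Under the Exponential Time Hypothesis, the factor $n^{1-\delta}$ in Corollary 5.3 can be replaced by $n/(\log n)^{C}$ for some constant $C$. To see this, take $L=\lceil\sqrt M\rceil$ in Theorem 5.1. The slow and fast bounds then differ by a factor $\Omega(n/\log^{2560}n)$. An algorithm polynomial in $n$ would solve 3-SAT with at most $M$ variables and clauses in time $2^{O(\sqrt M)}$, which the hypothesis excludes [11].

The restriction $\sigma\le\sigma_+<1$ in Theorem 5.2(ii) cannot be dropped, because the short step method halves the gap from a central point in $O(\sqrt n)$ iterations [16].

The results are asymptotic, and we have not tried to reduce the exponent $640$. The test problems repeat their constraints many times, and a presolver would remove the copies. So the theorems do not conflict with the mild dependence on $\tau$ that was observed on NETLIB problems in [14]. We leave open whether they hold for problems without redundant constraints, and for Mehrotra's predictor-corrector algorithm.
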